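\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\X{\mathbf{x}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\title{\Large Homeostasis without IID testing data when using a wrong learning model: a tale of log-concave errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Xie and Zheng \cite{XZ} described two effects of using a wrong model in conformal prediction: the residuals offset the bias, and the intervals become wider. This note determines exactly when these effects are guaranteed. For regression with IID errors, an arbitrary learning model and any sample size, it establishes the following.
\begin{itemize}
\item {\it Homeostasis} does not need IID testing data. The equal-tailed conformal interval keeps its nominal coverage for every individual of median bias, under every wrong model, if and only if the errors are symmetric and log-concave.
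\item For such errors, an arbitrary shift of the testing covariates multiplies the miscoverage by at most an explicit factor. The factor depends on how the bias ranks individuals and not on its size, and it cannot be improved.
\item Every wrong model makes all predictive intervals stochastically wider if and only if the errors are log-concave. The widening then holds at all levels simultaneously.
\end{itemize}
These statements are exact when the model is fitted on a separate part of the data. They carry over, with a vanishing remainder, to the Jackknife-plus method with a stable learner.

\section{Introduction}

Following Efron \cite{Efron}, Xie and Zheng \cite{XZ} asked why a prediction can be valid when the model behind it is wrong. Their answer was that the bias of the point predictor reappears, with the opposite sign, in the residuals that are added back to it. They named this homeostasis. For a linear model with omitted covariates, they showed that the two terms approximately cancel in expectation at the average individual. For normal covariates and errors, they proved that the interval at that individual is asymptotically wider than under the true model. Their simulations showed that coverage can collapse for other testing data. Two questions remain. Which individuals and testing populations does homeostasis protect? And is a wrong model always paid for in width?

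The general theory of conformal prediction does not answer the first question. Informative coverage for every individual is impossible without assumptions \cite{limits}. The weighted method of \cite{Tib} needs a likelihood ratio, which does not exist for a single individual drawn from a continuous population. The method of \cite{GCC} changes the calibration step to cover a chosen class of shifts. For the unmodified procedure, \cite{beyond} bound the loss of coverage by total variation distances between residual vectors, and such bounds become vacuous when the bias is large. The conditional validity results of \cite{Dewolf} rest on an essentially correct model. We obtain a bound that is uniform in the size of the bias, applies to single individuals, and is sharp.

On the second question, asymptotic comparisons with oracle intervals are given in \cite{Lei}. For population quantiles, it is classical that adding an independent variable always increases dispersion exactly when the original law is log-concave \cite{LT,DW}. A conformal interval, however, is formed from two order statistics of a finite sample whose members have different biases. The sample range is covered by the majorization inequalities of \cite{MO}, and spacings have been compared for exponential samples with unequal rates \cite{KR}. Interior intervals are not convex functions of the sample, and we have not found a comparison for them in a general location family. We prove one for all the intervals jointly.

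Section 2 states the general results. Section 3 applies them to the linear and neural network models of \cite{XZ}, and proves a coverage guarantee for the average individual. Section 4 concludes. Proofs are in the Supplementary.

\section{Prediction, testing data and wrong learning models}

Suppose that
\[
y_i=\mu_0(\X_i)+\epsilon_i,\qquad i=1,\ldots,n,\ new,
\]
where the errors are IID with a continuous distribution function $F$ and are independent of the covariates. Unless stated otherwise, $\X_1,\ldots,\X_n$ are IID from $P$, and $\X_{new}$ is drawn independently from another distribution $\tilde P$. A targeted individual corresponds to a point mass $\tilde P$.

We call $F$ {\it log-concave} if it has a log-concave density $f$, and {\it symmetric} if it is symmetric about some point. The normal, logistic, Laplace and uniform laws have both properties. No procedure below uses knowledge of $F$.

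\subsection{Conformal predictive intervals and predictive curve}

The learning model $\mu(\cdot)$ is an arbitrary function. It may have been fitted on separate data, on which we condition. Write
\[
b(\X)=\mu_0(\X)-\mu(\X),\qquad R_i=y_i-\mu(\X_i)=\epsilon_i+b(\X_i)
\]
for its {\it bias} and its signed residuals. The split conformal intervals \cite{VGS,Lei} based on these residuals are
\[
C_{jk}=\big[\mu(\X_{new})+R_{(j)},\ \mu(\X_{new})+R_{(k)}\big],\qquad 1\le j<k\le n .
\]
The equal-tailed interval is $C_\alpha=C_{j,n+1-j}$, where $1\le j\le n/2$ and $\alpha=2j/(n+1)$. When $\tilde P=P$, its miscoverage is exactly $\alpha$. As in \cite{XZ}, the intervals are summarized by the predictive distribution and the predictive curve,
\[
Q_n(y)=\frac1n\sum_{i=1}^n{\bf 1}_{\{\mu(\X_{new})+R_i\le y\}},\qquad PV_n(y)=2\min\{Q_n(y),1-Q_n(y)\}.
\]

\subsection{Validity for non-IID testing data}

A {\it lower set} has the form $\{\X:b(\X)<t\}$ or $\{\X:b(\X)\le t\}$, with $t\in[-\infty,\infty]$. {\it Upper sets} are defined with the inequalities reversed. Define
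\begin{equation}\label{kappa}
\kappa=\max\left\{1,\ \frac12\sup_{A_-\cap A_+=\emptyset}\left[\frac{\tilde P(A_-)}{P(A_-)}+\frac{\tilde P(A_+)}{P(A_+)}\right]\right\},
\end{equation}
where $A_-$ runs over lower sets and $A_+$ over upper sets. We set $0/0=0$, and $t/0=\infty$ for $t>0$. The number $\kappa$ does not change if $b$ is replaced by a strictly increasing function of $b$. It never exceeds $\sup d\tilde P/dP$, and it can be finite when $\tilde P$ is singular with respect to $P$.

\begin{theorem}\label{T1}
(a) If $F$ is symmetric and log-concave, then for every learning model, every $P$ and $\tilde P$, and every $n$,
\[
\P(y_{new}\notin C_\alpha)\le\kappa\,\alpha .
\]
For an arbitrary continuous $F$, the bound holds with $2\kappa$ in place of $\kappa$.

(b) Let $\X_1,\ldots,\X_n$ be arbitrary fixed points, and let $\kappa_n$ be (\ref{kappa}) with their empirical distribution in place of $P$. If $F$ is symmetric and log-concave, then
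\[
\P(y_{new}\notin C_\alpha)\le\kappa_n\,(2j+\sqrt j)/n .
\]

(c) The factor $\kappa$ cannot be reduced for any continuous $F$. Given $\kappa'<\kappa$ and any sufficiently small $\alpha_0>0$, there is a strictly increasing $g$ such that the model with bias $g\circ b$ satisfies $\liminf\P(y_{new}\notin C_\alpha)>\kappa'\alpha_0$ as $n\to\infty$ and $\alpha\to\alpha_0$.
\end{theorem}

Thus, for symmetric log-concave errors, $\kappa=1$ is necessary and sufficient for a testing population to keep nominal coverage under all models whose biases rank individuals in a given way.

For a fixed individual, define the {\it depth}
\[
\tau=\min\big[P\{b(\X)\le b(\X_{new})\},\ P\{b(\X)\ge b(\X_{new})\},\ \tfrac12\big].
\]
At most one of two disjoint sets contains $\X_{new}$, so $\kappa=1/(2\tau)$. Part (a) becomes
\begin{equation}\label{depth}
\P(y_{new}\notin C_\alpha\mid\X_{new})\le\frac{\alpha}{2\tau}.
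\end{equation}
We call $\X_{new}$ a {\it median individual} if $\tau=\frac12$. Such an individual loses no coverage, however large or skewed the bias is. This property characterizes the error distribution.

\begin{theorem}\label{T2}
For a continuous $F$, the following are equivalent.

(i) For every distribution of the bias, every $n$ and $\alpha$, and every median individual, $\P(y_{new}\in C_\alpha\mid\X_{new})\ge1-\alpha$.

(ii) $F$ is symmetric and log-concave.
\end{theorem}

If the bias is distributed symmetrically about $b(\X_{new})$, the limiting interval is correctly centered, and its coverage follows from Anderson's inequality \cite{Anderson}. In general the interval is off center, and one tail can have nearly twice its nominal probability. Theorem~\ref{T2} says that the other tail then shrinks by at least as much. Both the shape of the errors and the signs of the residuals matter for this balance.

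\begin{example}
Let $\alpha'<\alpha<\frac12$ and let $n\to\infty$. Suppose the bias is uniform on $[-0.1,0.1]$. Let $F$ put mass $\alpha'$ very close to each of $\pm1$ and the rest very close to $0$. An individual of zero bias is then missed whenever its error is near $\pm1$, which has probability $2\alpha'$. So the factor $2$ in Theorem~\ref{T1}(a) is needed for general errors.

Next let the errors be normal. Suppose half of the population has zero bias and the other half has one very large bias. Everyone is a median individual. Yet the interval based on {\rm absolute} residuals misses the second group with probability close to $2\alpha$.
\end{example}

\subsection{Efficiency under a wrong learning model}

In this subsection $\X_1,\ldots,\X_n$ are arbitrary and fixed, and $b_i=b(\X_i)$. We say that a model with biases $b'_1,\ldots,b'_n$ is {\it worse} than one with biases $b_1,\ldots,b_n$ if
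\begin{equation}\label{worse}
b'_{(k+1)}-b'_{(k)}\ge b_{(k+1)}-b_{(k)},\qquad k=1,\ldots,n-1 .
\end{equation}
Every model is worse than the true model.

\begin{theorem}\label{T3}
(a) Suppose $F$ is log-concave and (\ref{worse}) holds. Then the ordered residuals of the two models can be defined on one probability space so that, with probability one,
\[
R'_{(k)}-R'_{(j)}\ \ge\ R_{(k)}-R_{(j)}\qquad\hbox{for all }1\le j<k\le n .
\]

(b) Conversely, suppose that for every $n$, every vector of biases and every $j<k$, the length of $C_{jk}$ is stochastically at least its length under the true model. Then $F$ is log-concave.
\end{theorem}

So the whole predictive curve of a wrong model is stochastically wider than that of the true model. Averaging over the covariates gives the same conclusion for random designs. Condition (\ref{worse}) cannot be weakened, as is seen by taking normal errors with variance tending to zero.

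The total widening is explicit. The lengths of all the $C_{jk}$ add up to $\sum_{i<l}|R_i-R_l|$. Their expected total excess over the true model is therefore
\[
\sum_{i<l}\big\{\E|b_i-b_l+\epsilon_1-\epsilon_2|-\E|\epsilon_1-\epsilon_2|\big\},
\]
which is positive unless the bias is constant. Without log-concavity, a wrong model can be much more efficient than the true one.

\begin{example}
Let the error be uniform on $[0,1]$ with probability $0.9748$, and uniform on $[100,101]$ otherwise. Under the true model, the limiting $95\%$ interval has length at least $99$. Now take a model with bias $-1000$ on $2\%$ of the population and zero bias elsewhere. Only $2\%$ of its residuals are negative, and fewer than $2.5\%$ exceed $1$. Its limiting $95\%$ interval has length at most $1$.
\end{example}

\subsection{The Jackknife-plus method}

The method used in \cite{XZ} is a signed version of the Jackknife-plus of \cite{jack}. For a symmetric learner with leave-one-out fits $\hat\mu^{-i}$, it replaces the points $\mu(\X_{new})+R_i$ in $Q_n$ and $C_{jk}$ by $\hat\mu^{-i}(\X_{new})+y_i-\hat\mu^{-i}(\X_i)$.

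Let $\hat\mu_m$ be the fit to the first $m$ observations. Let $s_n$ be the largest value of
\[
\E\min\big\{1,\ \|f\|_\infty|\hat\mu_m(\X)-\hat\mu_{m-1}(\X)|\big\}
\]
for $m\in\{n-1,n\}$ and $\X$ an independent draw from $P$ or from $\tilde P$. The following transfer uses the leave-two-out argument of \cite{DevW}; see \cite{SL,ALS} for related results.

\begin{prop}\label{P1}
Suppose $F$ is log-concave, and put $\eta_n=2/n+72s_n$. There is a random variable $\delta_n\ge0$ with $\E\delta_n^3\le\eta_n$ such that the Jackknife-plus interval $C_{jk}$ has length at least
\[
F^{-1}(k/n-\delta_n)-F^{-1}(j/n+\delta_n)\qquad\hbox{whenever }k-j>2n\delta_n .
\]
If $F$ is also symmetric, and $\kappa\le\bar\kappa$ for every fit that the learner can return, then
\[
\P(y_{new}\notin C_\alpha)\le\bar\kappa\,\big(\alpha+3\eta_n^{1/4}\big).
\]
\end{prop}

Some stability is necessary, as a parity learner like that of \cite{jack} shows. Let $\mu_0=0$, let $x_i=\pm1$ with equal probabilities, and let the learner return $Kx$ times the product of its training covariates. The point $x_{new}=0$ is a median individual for every fit. But all $n$ points above contain the common term $-K\prod_i x_i$, so the coverage at $0$ tends to zero as $K\to\infty$.

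\section{Case studies: homeostasis under specific models}

\subsection{Prediction in a linear regression model}

When both $\mu_0$ and $\mu$ are linear, as with omitted covariates or penalized fits, the bias is an affine function. If $P$ is centrally symmetric, its center is a median individual and Theorem~\ref{T2} applies. For a general $P$, the average individual $\X_{new}=\E\X_1$ has no protection, because a rare and very large bias moves the mean but hardly moves the quantiles. Homeostasis returns when $P$ is log-concave, even if it is skewed. In that case an affine bias has a log-concave distribution, in any dimension.

\begin{theorem}\label{T4}
Suppose $F$ is symmetric and log-concave, $b(\X_1)$ has a log-concave distribution, and $b(\X_{new})=\E\,b(\X_1)$. Then, for $\alpha<0.24$,
\begin{align*}
\P(y_{new}\notin C_\alpha\mid\X_{new})&\le\alpha+\P\{{\rm Bin}(n,0.12)<j\}\\
&\le\alpha+\exp\{-n(0.24-\alpha)^2/2\}.
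\end{align*}
\end{theorem}

For $n=300$ and $\alpha\le0.05$, the binomial term is below $10^{-9}$. This turns the cancellation of bias and shift computed in \cite{XZ} into a coverage guarantee. We have not optimized the constant $0.24$.

Other individuals can be protected by adjusting the level. Let the errors be symmetric and log-concave. Suppose only that $b(\X)=g(\mathbf v^T\X)$, for an unknown vector $\mathbf v$ and an unknown monotone function $g$. The nontrivial lower and upper sets are then half-spaces. Hence $\tau\ge\min\{D(\X_{new}),\frac12\}$, where $D$ is the half-space depth of Tukey \cite{Tukey}. By (\ref{depth}), the choice
\[
j=\big\lfloor(n+1)\,\alpha_0\min\{D(\X_{new}),\tfrac12\}\big\rfloor
\]
gives coverage at least $1-\alpha_0$ at every individual, with $j=0$ meaning the whole line. If $P$ is unknown, Theorem~\ref{T1}(b) allows the sample depth $D_n$ to be used. One then takes the largest $j$ with $2j+\sqrt j\le2n\alpha_0\min\{D_n(\X_{new}),\frac12\}$.

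\begin{example}
Let $P=N(\mathbf m,\Sigma)$ and $\tilde P=N(\mathbf m,\tilde\Sigma)$ with $0\prec\tilde\Sigma\preceq\Sigma$, and let $b(\X)=g(\mathbf v^T\X)$ as above. Write $W(s)$ for the $\tilde P$-mass of a lower or upper set of $P$-mass $s$. Then $W(s)+W(1-s)=1$, and $W(s)/s$ is nondecreasing and at most $1$ on $(0,\frac12]$. The sum in (\ref{kappa}) is therefore at most $2$ when both sets have $P$-mass at most $\frac12$. If one has mass $1-t>\frac12$, the sum is at most
\[
\frac{1-W(t)}{1-t}+\frac{W(t)}{t}\le2 .
\]
Hence $\kappa=1$, and this testing population keeps its nominal coverage.
\end{example}

Theorem~\ref{T3} also makes precise the view that better estimation gives better prediction. Let $P=N(\mathbf m,\Sigma)$, and let the true and fitted slopes be $\beta$ and $\hat\beta$. The biases are IID normal with variance $(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)$. The biases of two fits can thus be realized as affine images of one normal sample, and they then satisfy (\ref{worse}). So for every log-concave $F$ and every $n$, the widths at all levels increase stochastically with this estimation error. This is a finite-sample counterpart of Proposition~2 of \cite{XZ}. What counts is the total error of the fit, whether it comes from omitted covariates or from sampling variation.

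\subsection{Prediction in a neural network model}

Example 3 of \cite{XZ} has centered normal covariates, normal errors and
\[
\mu_0(\X)=\max\big\{0,\ \max\{0,z_1+z_2\}-\max\{0,w\}\big\}.
\]
Theorem~\ref{T3} applies to any network trained on a separate sample. No architecture or training algorithm can produce a predictive curve that is stochastically narrower, at any level, than the one based on $\mu_0$.

Now consider the learning model without covariates, whose bias is $\mu_0$ minus a constant. The function $\mu_0$ is nonnegative and vanishes on at least half of the population. Every $\X_{new}$ with $\mu_0(\X_{new})=0$ is therefore a median individual, and keeps its nominal coverage however far it lies from the training data. In contrast, the non-IID individual displayed in \cite{XZ} has $\mu_0(\X_{new})=4.338$. Its depth is below $0.001$, so (\ref{depth}) gives it no protection at the $95\%$ level.

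\section{Conclusion}

The two effects described by Xie and Zheng have exact boundaries. Log-concavity of the errors is the condition under which a wrong model always costs width. Together with symmetry, it is the condition under which homeostasis always protects the median individual. For such errors, the worst effect of a covariate shift is given by (\ref{kappa}).

Two limitations remain. The errors must have the same distribution at all covariate values. Also, we do not know whether the term $\sqrt j$ in the fixed-design bound can be removed.

\section*{Supplementary: Proofs of Theorems 1--4 and Proposition 1}

We use the standard fact that a log-concave density has monotone likelihood ratios:
\begin{equation}\label{mlr}
f(r-t)f(r'-t')\ge f(r-t')f(r'-t)\qquad\hbox{for } r\le r',\ t\le t' .
\end{equation}
Let $B$ and $\tilde B$ be the biases of draws from $P$ and $\tilde P$. Let $G$ be the distribution function of $\epsilon+B$, which is continuous. Put
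\[
R_0=\epsilon_{new}+b(\X_{new}),\qquad V=2\min\{G(R_0),1-G(R_0)\}.
\]
Thus $V$ is the limiting predictive curve evaluated at $y_{new}$. For an interval $[L,U]$ with $L<U$, define
\[
l(t)=F(L-t),\quad u(t)=1-F(U-t),\quad M=u+l,\quad d=u-l .
\]
For an individual of bias $t$, $M(t)$ is the miscoverage and $d(t)$ is the imbalance between the two tails. The function $d$ is continuous and nondecreasing, with limits $\pm1$.

\subsection*{S.1 \, Proof of Theorem 1}

{\bf Lemma A1:} For $v\in[0,1]$, let
\[
\Psi(v)=\P\{{\rm Bin}(n,v/2)<j\}+\P\{{\rm Bin}(n,1-v/2)<j\}.
\]
Then $\Psi$ is nonincreasing, $\int_0^1\Psi=\alpha$, and $\P(y_{new}\notin C_\alpha)=\E\Psi(V)$. If $n\to\infty$ and $\alpha\to\alpha_0$, then $\liminf\P(y_{new}\notin C_\alpha)\ge\P(V<\alpha_0)$.

{\bf Proof of Lemma A1.} Given $R_0$, the number of residuals below $R_0$ is ${\rm Bin}(n,G(R_0))$, and ties have probability zero. This gives the formula for the miscoverage.

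Let $T\sim{\rm Beta}(j,n+1-j)$, with density $h$. Then
\[
\Psi(v)=\P(T>v/2)+\P(T>1-v/2),
\]
so $\int_0^1\Psi=2\E T=\alpha$. Since $j-1\le n-j$, we have $h(p)\ge h(1-p)$ for $p\le\frac12$, and so $\Psi'\le0$. Finally, $\Psi(v)\to1$ for $v<\alpha_0$, and Fatou's lemma gives the last claim. \qed

\medskip
{\bf Lemma A2:} If $F$ is symmetric and log-concave, then $M=\Lambda\circ d$ for an even convex function $\Lambda$ on $[-1,1]$. Moreover, for some probability measure $\lambda$ on $[0,1]$,
\begin{equation}\label{mix}
\Lambda(z)=\int\max\{|z|,c\}\,\lambda(dc).
\end{equation}

{\bf Proof of Lemma A2.} Almost everywhere, $d'(t)=f(U-t)+f(L-t)$ and $M'(t)=\rho(t)d'(t)$, where
\[
\rho(t)=\frac{f(U-t)-f(L-t)}{f(U-t)+f(L-t)} .
\]
By (\ref{mlr}), $\rho$ is nondecreasing on the set where it is defined. Extend it to a nondecreasing function from $\mathbb R$ to $[-1,1]$. For $t<t'$,
\[
\rho(t)\{d(t')-d(t)\}\le M(t')-M(t)\le\rho(t')\{d(t')-d(t)\}.
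\]
Hence $M=\Lambda\circ d$, where $\Lambda$ is convex and 1-Lipschitz, and $\Lambda(\pm1)=1$ by continuity. By symmetry of $F$, a reflection of $t$ exchanges $u$ and $l$, so $\Lambda$ is even.

For $0\le z<1$, let $\lambda([0,z])$ be the right derivative of $\Lambda$ at $z$, and put the remaining mass at $1$. The two sides of (\ref{mix}) are even, have the same right derivative on $[0,1)$, and agree at $1$. \qed

\medskip
{\bf Lemma A3:} Suppose $\kappa<\infty$ and $\E d(B)=0$. Then, for every $c\ge0$,
\[
\E\max\{|d(\tilde B)|,c\}\le\kappa\,\E\max\{|d(B)|,c\}.
\]

{\bf Proof of Lemma A3.} Put
\[
m_\pm=\E\{\pm d(B)-c\}_+,\qquad r_\pm=\sup_{z\ge c}\frac{\P\{\pm d(\tilde B)>z\}}{\P\{\pm d(B)>z\}} .
\]
The right side of the lemma is $\kappa(c+m_++m_-)$. The two signs play the same role, so assume $m_+\ge m_-$.

The events defining $r_+$ are upper sets. They are disjoint from the lower sets defining $r_-$, so $r_++r_-\le2\kappa$. Integrating tail probabilities,
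\begin{align*}
\E\max\{|d(\tilde B)|,c\}&\le c+r_+m_++r_-m_-\\
&\le c+\kappa(m_++m_-)+(r_+-\kappa)(m_+-m_-).
\end{align*}
It remains to prove that
\begin{equation}\label{rest}
(r_+-\kappa)(m_+-m_-)\le(\kappa-1)c .
\end{equation}
This is clear unless $r_+>\kappa$ and $m_+>m_-$, which we now assume.

Take $z\ge c$ for which the ratio $r$ in the definition of $r_+$ exceeds $\kappa$. Let $s=\P\{d(B)>z\}$, which is positive because $\kappa<\infty$. Let $d_c$ be $d$ truncated to $[-c,c]$. Since $\E d(B)=0$, and $d_c(B)=c$ with probability at least $s$,
\[
m_+-m_-=-\E d_c(B)\le c(1-2s).
\]
In particular $s<\frac12$. Now apply (\ref{kappa}) to the upper set $\{d\circ b>z\}$ and its complement. This gives
\[
r+\frac{1-rs}{1-s}\le2\kappa,\qquad\hbox{that is,}\qquad(r-\kappa)(1-2s)\le\kappa-1 .
\]
The last two displays yield $(r-\kappa)(m_+-m_-)\le(\kappa-1)c$. Taking the supremum over $r$ proves (\ref{rest}). \qed

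\medskip
{\bf Proof of Theorem 1(a).} Assume $\kappa<\infty$ and fix $v\in(0,1)$. Let $L$ be the largest solution of $G(L)=v/2$, and let $U$ be the smallest solution of $G(U)=1-v/2$. Then $\E l(B)=\E u(B)=v/2$, so $\E d(B)=0$. By Lemmas A2 and A3,
\begin{equation}\label{pop}
\P(V\le v)=\E M(\tilde B)\le\kappa\,\E M(B)=\kappa v .
\end{equation}
The bound extends to $v=0$ and $v=1$. Integrating over level sets, we obtain
\begin{equation}\label{layer}
\E\psi(V)\le\kappa\int_0^1\psi\qquad\hbox{for every nonincreasing }\psi\ge0 .
\end{equation}
Take $\psi=\Psi$ and apply Lemma A1.

For an arbitrary continuous $F$, take one of the sets in (\ref{kappa}) to be empty. This gives $\tilde P(A)\le2\kappa P(A)$ for every lower or upper set $A$. Since $u$ and $l$ are monotone and nonnegative, $\E M(\tilde B)\le2\kappa\,\E M(B)$. The rest of the argument is unchanged.

\medskip
{\bf Proof of Theorem 1(b).} Let $P$ be the empirical distribution, so that $G(r)=n^{-1}\sum_iF(r-b(\X_i))$. Inequality (\ref{layer}) does not involve the residuals $R_1,\ldots,R_n$, and it holds with $\kappa_n$.

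Given $R_0$, the number of residuals below $R_0$ is a sum of independent Bernoulli variables, with mean $nG(R_0)$. By Theorem 4 of \cite{Hoeffding}, a sum $S$ of $n$ independent Bernoulli variables with $\E S=np\ge j$ satisfies $\P(S<j)\le\P\{{\rm Bin}(n,p)<j\}$. Apply this to both tails. The conditional miscoverage is then at most $\psi(V)$, where $\psi=1$ on $[0,2j/n)$ and $\psi=\Psi$ on $[2j/n,1]$.

The function $\psi$ is nonincreasing, and $1-\Psi(v)\le\P(T\le v/2)$. Since $\E T\le j/n$,
\[
\int_0^1\psi\le2\E T+2\E(j/n-T)_+\le\frac{2j}n+\E|T-\E T|\le\frac{2j+\sqrt j}{n}.
\]
The last step uses ${\rm var}(T)\le j/n^2$. Now apply (\ref{layer}).

\medskip
{\bf Proof of Theorem 1(c).} If $\kappa=1$, use the bias $b/K$. As $K\to\infty$, $V$ converges to a uniform variable, and Lemma A1 gives the claim.

Otherwise, choose disjoint $A_-$ and $A_+$ for which the sum in (\ref{kappa}) exceeds $2\kappa'$. The bias
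\[
b/K-K{\bf 1}_{A_-}+K{\bf 1}_{A_+}
\]
is a strictly increasing function of $b$. As $K\to\infty$, we have $G(R_0)\to P(A_-)F(\epsilon_{new})$ if $\X_{new}\in A_-$, and $1-G(R_0)\to P(A_+)\{1-F(\epsilon_{new})\}$ if $\X_{new}\in A_+$. By Fatou's lemma,
\[
\liminf_{K\to\infty}\P(V<\alpha_0)\ge\sum_\pm\tilde P(A_\pm)\min\Big\{1,\frac{\alpha_0}{2P(A_\pm)}\Big\}.
\]
The right side exceeds $\kappa'\alpha_0$ for all small $\alpha_0$. Fix a large $K$ and apply Lemma A1. \qed

\subsection*{S.2 \, Proof of Theorem 2}

By (\ref{depth}), (ii) implies (i). Assume (i). By Lemma A1, a median individual has $\P(V<v)\le v$ for all $v\in(0,1)$, and hence $\P(V\le v)\le v$ for all $v\in[0,1]$.

Fix $L<U$. Suppose $\E d(B)=0$, so that $G(L)=1-G(U)=\frac12\E M(B)$. Then $R_0\notin[L,U]$ implies $V\le\E M(B)$. Therefore
\begin{equation}\label{med}
M(t)\le\E M(B)\quad\hbox{whenever $\E d(B)=0$ and $t$ is a median of $B$.}
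\end{equation}

{\it Step 1: $M$ is an even convex function of $d$.} Suppose $d(t)=-d(t')$. Let $B$ take these two values with equal probabilities. Both are medians, so (\ref{med}) gives $M(t)=M(t')$. Since $d$ takes every value in $(-1,1)$, and $M=1$ where $|d|=1$, we get $M=\Lambda\circ d$ for an even function $\Lambda$. Monotonicity of $u$ and $l$ shows that $\Lambda$ is 1-Lipschitz, with $\Lambda(\pm1)=1$.

Let $0<z-s<z+s<1$. Choose a three-point $B$ for which $d(B)$ takes the values $-z,\ z-s,\ z+s$ with probabilities $\frac12,\frac14,\frac14$. The first point is a median, so (\ref{med}) gives
\[
2\Lambda(z)\le\Lambda(z-s)+\Lambda(z+s).
\]
Thus $\Lambda$ is convex on $[0,1]$. The values $0,-s,s$ with the same probabilities give $\Lambda(0)\le\Lambda(s)$. Hence $\Lambda$ is convex on $[-1,1]$.

{\it Step 2: $F$ has no flat piece at a level in $(0,1)$.} Suppose it has one. For a suitable width $U-L$, there is an interval of $t$ on which $l$ is a positive constant and $u$ is not constant. There $\Lambda$ has slope $1$. Being convex and 1-Lipschitz, $\Lambda$ keeps slope $1$ up to $z=1$. Then that constant value of $l=\{\Lambda(d)-d\}/2$ equals $\{\Lambda(1)-1\}/2=0$, a contradiction.

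{\it Step 3: the shape of $F$.} For $w=U-L$ and $0<p<1$, put $T_w(p)=F(F^{-1}(p)+w)$. The curve $(l(t),u(t))$ is the graph of $\Lambda$ after a rotation and scaling, and for $0<l<1$ it is also the graph $u=1-T_w(l)$. It bounds from below the convex region $\{u+l\ge\Lambda(u-l)\}$, and it is symmetric in $l$ and $u$. So $T_w$ is concave, and $T_w(1-T_w(p))=1-p$ whenever $T_w(p)<1$. Consequently, the functions $I_w(p)=\{T_w(p)-p\}/w$ are nonnegative and concave, and
\begin{equation}\label{sym}
I_w(1-T_w(p))=I_w(p)\qquad\hbox{whenever }T_w(p)<1 .
\end{equation}

As $w\downarrow0$, $I_w(p)$ has a finite limit whenever $F$ is differentiable at $F^{-1}(p)$. Such $p$ are dense in $(0,1)$. Concave functions that converge on a dense set converge locally uniformly, so $I_w\to I$ locally uniformly for a finite concave $I\ge0$.

In the interior of its support, $F$ therefore has the continuous right derivative $I\circ F$. So it has the density $f=I\circ F$ there. The function $I$ is not identically zero, and hence is positive on $(0,1)$. It follows that $\log f$ is locally Lipschitz, with the nonincreasing derivative $I'\circ F$. Thus $F$ is log-concave. (This description of log-concavity through $f\circ F^{-1}$ is classical; see \cite{Bobkov}.)

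Finally, (\ref{sym}) gives $I(1-p)=I(p)$. Since $F^{-1}$ has derivative $1/I$, the sum $F^{-1}(p)+F^{-1}(1-p)$ is constant. So $F$ is symmetric. \qed

\subsection*{S.3 \, Proof of Theorem 3}

{\bf Proof of Theorem 3(a).} Permuting the biases does not change the law of the ordered residuals, so assume that both bias vectors are sorted. By (\ref{worse}), $c_i=b_i'-b_i$ is nondecreasing in $i$. So is $b_i^s=b_i+sc_i$, for each $s\in[0,1]$.

Let $\mathbf S_s\in\mathbb R^{n-1}$ be the vector of gaps between consecutive order statistics of $\epsilon_i+b_i^s$, $i=1,\ldots,n$. Let $\pi(k)$ be the index of the $k$th smallest of these values. Take a smooth, bounded, coordinatewise nondecreasing function $\phi$ with bounded gradient. For each $s$ there are almost surely no ties, and $\phi(\mathbf S_s)$ is uniformly Lipschitz in $s$. By dominated convergence,
\begin{equation}\label{der}
\frac{d}{ds}\E\phi(\mathbf S_s)=\sum_{k=1}^{n-1}\E\big[\partial_k\phi(\mathbf S_s)\{c_{\pi(k+1)}-c_{\pi(k)}\}\big].
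\end{equation}

The order statistics $r_1<\cdots<r_n$ and the permutation $\pi$ have joint density $\prod_m f(r_m-b^s_{\pi(m)})$. The factor $\partial_k\phi(\mathbf S_s)$ is nonnegative and depends on the order statistics only. We use a transposition argument in the manner of \cite{HPS}. Fix $k$ and $r_1,\ldots,r_n$. Pair each $\pi$ having $\pi(k)=i<l=\pi(k+1)$ with the permutation that exchanges these two entries. The pair contributes to the $k$th term of (\ref{der}) a nonnegative multiple of
\[
(c_l-c_i)\big\{f(r_k-b_i^s)f(r_{k+1}-b_l^s)-f(r_k-b_l^s)f(r_{k+1}-b_i^s)\big\}.
\]
This is nonnegative by (\ref{mlr}). Hence $\E\phi(\mathbf S_1)\ge\E\phi(\mathbf S_0)$.

By mollification, the inequality holds for all bounded continuous nondecreasing $\phi$. Strassen's theorem for the coordinatewise order \cite{KKO} states that this is equivalent to the existence of a coupling with $\mathbf S_1\ge\mathbf S_0$ in every coordinate. Summing consecutive gaps proves the claim.

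\medskip
{\bf Proof of Theorem 3(b).} Stochastic order is preserved by mixing. So the hypothesis also holds when the biases are IID copies of any $B$. Let $j/n\to p$ and $k/n\to p'$, where $p<p'$ are continuity points of both $F^{-1}$ and $G^{-1}$. The order statistics converge to the quantiles, so
\begin{equation}\label{disp}
G^{-1}(p')-G^{-1}(p)\ge F^{-1}(p')-F^{-1}(p).
\end{equation}
By left continuity, this holds for all $0<p<p'<1$. The theorem of Droste and Wefelmeyer \cite{DW} states that a nondegenerate $F$ satisfies (\ref{disp}) for all $p<p'$ and all independent $B$ if and only if it is log-concave. \qed

\subsection*{S.4 \, Proof of Theorem 4}

After translations, assume that $F$ is symmetric about $0$ and that $b(\X_{new})=\E B=0$. The case of a constant $B$ is immediate. Otherwise, Gr\"unbaum's inequality for log-concave laws \cite[Lemma 5.4]{LV} gives
\[
1/e\le p=\P(B>0)\le1-1/e .
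\]
We first show that $\P(V\le v)\le v$ for $0<v\le0.24$.

Choose $L$ and $U$ as in (\ref{pop}), and put $d_0=d(0)$. By reflection, assume $d_0\ge0$. It suffices to prove that
\begin{equation}\label{half}
\E\{d(B)\}_+\ge d_0/2 .
\end{equation}
Indeed, $\E d(B)=0$ then gives $\E|d(B)|\ge d_0$. By Lemma A2 and Jensen's inequality,
\[
\P(V\le v)=\Lambda(d_0)\le\Lambda(\E|d(B)|)\le\E\Lambda(d(B))=v .
\]

To prove (\ref{half}), assume $d_0>0$. The function $d$ vanishes at $m=(L+U)/2$, so $m<0$. Since $v/2=\E u(B)\ge p\,u(0)$, we have $0<d_0\le u(0)\le0.12e<\frac12$. Hence $U>0$ and $\sigma=f(U)>0$. Put $c=\frac12-u(0)$, and note that $c\ge0.53\,d_0$.

On $[0,U]$ we have $u'\ge\sigma$, and $u(U)=\frac12$. On $[m,0]$ we have $d'(t)=f(U-t)+f(t-L)\le2\sigma$, and in particular $d_0\le2\sigma|m|$. Therefore
\begin{align*}
\{d(t)\}_+&\ge d_0+\min\{\sigma t,c\}&&\hbox{for }t\ge0,\\
\{d(t)\}_+&\ge d_0-\min\{2\sigma|t|,d_0\}&&\hbox{for }t<0 .
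\end{align*}
Put $a=\sigma\E B_+=\sigma\E B_-$. Taking expectations,
\[
\E\{d(B)\}_+\ge d_0+\E\min\{\sigma B_+,c\}-\min\{2a,(1-1/e)d_0\}.
\]
If $a\le d_0/4$, this gives (\ref{half}).

Suppose $a>d_0/4$. Given $B>0$, the variable $\sigma B$ has mean $a/p$ and a log-concave survival function. This function crosses the exponential survival function with the same mean at most once, from above. So its integral over $[0,c]$ is at least that of the exponential one, and
\[
\E\min\{\sigma B_+,c\}\ge a\big(1-e^{-cp/a}\big)\ge\frac{d_0}4\big(1-e^{-2.12/e}\big)\ge0.135\,d_0 .
\]
Here we used that the second expression increases with $a$. Since $1/e+0.135>\frac12$, (\ref{half}) follows.

For $v>0.24$, use (\ref{pop}) with $\kappa\le e/2$. It gives $\P(V\le v)-v\le\min\{1,ev/2\}-v<\frac12$. By Lemma A1 and integration by parts,
\begin{align*}
\E\Psi(V)-\alpha&=\int_0^1\{\P(V\le v)-v\}\,|\Psi'(v)|\,dv\\
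&\le\tfrac12\Psi(0.24)\le\P\{{\rm Bin}(n,0.12)<j\}.
\end{align*}
Since $(j-1)/n\le\alpha/2$, the exponential bound follows from Hoeffding's inequality. \qed

\subsection*{S.5 \, Proof of Proposition 1}

Let $\hat\mu=\hat\mu_n$. Given the training data, let $G$ and $G^{-i}$ be the distribution functions of the residual of a fresh observation from the training population, under $\hat\mu$ and $\hat\mu^{-i}$ respectively. Define
\[
\delta_n=\sup_r\big|Q_n(\hat\mu(\X_{new})+r)-G(r)\big| .
\]
Draw such a fresh observation, with error $\epsilon_*$. Write $R_*$ and $R_*^{-i}$ for its residuals under the two fits, and put
\[
\xi_i={\bf 1}_{\{y_i-\hat\mu^{-i}(\X_i)\le R_*^{-i}\}}-G^{-i}(R_*^{-i}).
\]

Each $\xi_i$ has mean zero given everything except observation $i$. Let $\xi_1'$ be $\xi_1$ computed with observation $2$ also left out. Then $\E\xi_1'\xi_2=0$. The indicators in $\xi_1$ and $\xi_1'$ differ only if $\epsilon_*$ falls in an interval that is independent of it. The length of that interval is at most the change in the fit at $\X_1$ plus the change at the fresh covariate. This event has probability at most $2s_n$. The centering terms are conditional expectations of the indicators, so $\E|\xi_1-\xi_1'|\le4s_n$. Hence the average $\bar\xi$ satisfies
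\[
\E\bar\xi^2\le\frac1{4n}+4s_n .
\]

In the same way, the $i$th indicator in $Q_n(\hat\mu(\X_{new})+R_*)$ differs from the indicator in $\xi_i$ with probability at most $2s_n$. Also $\E|G^{-i}(R_*^{-i})-G(R_*)|\le2s_n$. Thus
\[
Q_n(\hat\mu(\X_{new})+R_*)-G(R_*)=\bar\xi+\zeta,\qquad|\zeta|\le2,\quad\E|\zeta|\le4s_n,
\]
and the left side has second moment at most $1/(2n)+24s_n$. Since $Q_n$ is monotone and $G$ is continuous,
\[
\int\big\{Q_n(\hat\mu(\X_{new})+r)-G(r)\big\}^2\,dG(r)\ge\delta_n^3/3 .
\]
It follows that $\E\delta_n^3\le\eta_n$.

Write $C_{jk}=\hat\mu(\X_{new})+[L,U]$. Then $G(L)<j/n+\delta_n$ and $G(U)\ge k/n-\delta_n$. The bound on the length follows from (\ref{disp}), which holds because $F$ is log-concave.

Finally, $y_{new}\notin C_\alpha$ implies $PV_n(y_{new})\le\alpha$. It therefore implies $V\le\alpha+2\delta_n$, where $V$ is computed from $\hat\mu$. Apply (\ref{pop}) conditionally on the training data. For every $t>0$,
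\[
\P(y_{new}\notin C_\alpha)\le\bar\kappa(\alpha+2t)+\eta_n/t^3 .
\]
Taking $t=\eta_n^{1/4}$ completes the proof. \qed

\end{document}
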